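# The partial vine copula and the Kullback-Leibler divergence: A short proof of non-optimality based on periodic copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial vine copula (PVC) is the simplified vine copula (SVC) that results from fitting one tree after another. Spanhel and Kurz proved that it need not minimize the Kullback-Leibler divergence from the true copula, and that it can even be suboptimal to use the true copulas in the first tree. Their proof differentiates the divergence along a parametric family and determines the sign of a triple integral. We give a short proof of the full theorem that treats all dimensions $d\ge3$ at once. We construct a copula whose density equals that of an SVC outside two thin slabs, while the inequality $\log t\le t-1$ keeps it away from every SVC with the true first tree. The same example shows that the divergence of the PVC can be arbitrarily large while that of another SVC is arbitrarily small.

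*Keywords:* Partial vine copula, Simplifying assumption, Kullback-Leibler divergence, Periodic copula.

## 1. Introduction

Simplified vine copulas (SVCs) assemble a multivariate dependence model from bivariate copulas arranged in a sequence of trees (Joe [1], Aas et al. [2]). They represent exactly those copulas that satisfy the simplifying assumption (Hobæk Haff et al. [3]). For every other copula they are approximations, and one may ask which SVC is closest to the truth.

Spanhel and Kurz [4] introduce the partial vine copula (PVC) and show that it minimizes the Kullback-Leibler divergence (KLD) tree by tree. Their main theorem [4, Theorem 5.2] says that it need not do so globally, and that a wrong first tree can be preferable to the true one. Mroz et al. [5] prove that the PVC of a non-simplified three-dimensional copula is never optimal in the uniform metric. This does not imply the theorem, because uniform closeness gives no upper bound on the KLD. Nagler [6] reviews both results and their consequences for applications.

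The only earlier proof of the theorem known to us is the original one [4, Appendices A.6 and A.7]. It perturbs one pair-copula, differentiates the KLD under the integral sign, and uses symmetries to reduce a triple integral to a single integral whose sign can be found. A further step leads from $d=3$ to general $d$.

We replace this calculation by two bounds of a few lines each. The upper bound holds because two densities are equal on most of the unit cube. The lower bound follows from $\log t\le t-1$ and covers all choices of the higher trees in every dimension. No result of [4] is used.

Several ingredients come from earlier work. As in [4], we start from an independent first tree and perturb it by a copula with quadratic sections, a class studied by Quesada-Molina and Rodríguez-Lallena [7]. Copula densities built from periodic functions appear in Alfonsi and Brigo [8]. Our lower bound is a KLD counterpart of an observation of Mroz et al. [5, Examples 3.4 and 3.8] for the uniform metric. What we add is a rapid oscillation, which lets a small change in the first tree reproduce almost all of the conditional dependence.

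Section 2 recalls SVCs and the PVC. Section 3 contains the theorem and the example that proves it, and Section 4 concludes. The proofs are collected in the appendix.

Throughout, $d\ge3$ and $u_{i:k}:=(u_i,\dots,u_k)$. Copulas are denoted by capital letters and their densities by the corresponding small letters. After a change on a null set, the density $b$ of any $B\in\mathcal C_2$ is positive everywhere and integrates to one along every horizontal and vertical line. We use such versions and put $\partial_2B(x,y):=\int_0^xb(t,y)\,dt$ and $\partial_1B(x,y):=\int_0^yb(x,t)\,dt$. Table 1 lists the remaining symbols.

**Table 1.** Notation.

| Notation | Explanation |
|---|---|
| $\mathcal C_d$ | $d$-dimensional copulas with an almost everywhere positive density |
| $\mathcal C_d^{\rm SVC}$ | simplified D-vine copulas in $\mathcal C_d$ |
| $C$, $C_{ik}$ | the true copula and its bivariate margins |
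| $C^\perp$ | the independence copula |
| $B_{ik}$ | pair-copula for the variables $i$ and $k$ given $i+1,\dots,k-1$ |
| $v_{ik}$, $w_{ik}$ | the arguments at which $B_{ik}$ is evaluated |
| $C^{\rm PVC}$ | the partial vine copula of $C$ |

## 2. Simplified vine copulas and the partial vine copula

This section provides the two definitions and the one standard fact that we need.

**Definition 2.1 (Simplified D-vine copula – Joe [1], Aas et al. [2]).**
Choose a pair-copula $B_{ik}\in\mathcal C_2$ for each $1\le i<k\le d$. Define functions of $u\in[0,1]^d$ by $(v_{i,i+1},w_{i,i+1}):=(u_i,u_{i+1})$ and, for $k-i\ge2$,
$$
v_{ik}:=\partial_2B_{i,k-1}(v_{i,k-1},w_{i,k-1}),\qquad 
w_{ik}:=\partial_1B_{i+1,k}(v_{i+1,k},w_{i+1,k}).
$$
The SVC with these pair-copulas is the copula $Q$ with density
$$
q(u):=\prod_{1\le i<k\le d}b_{ik}(v_{ik},w_{ik}).\tag{2.1}
$$
Its $j$-th tree consists of the $B_{ik}$ with $k-i=j$.

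A copula $C\in\mathcal C_d$ satisfies the simplifying assumption precisely when $C\in\mathcal C_d^{\rm SVC}$. The next lemma states the well-known properties on which the construction rests [1, 2]. We include a proof only to keep the paper self-contained.

**Lemma 2.1 (Margins of an SVC).**
*Let $U$ have the density (2.1) and let $i<k$.*

*(i) The density of $U_{i:k}$ is $q_{i:k}:=\prod_{i\le l<m\le k}b_{lm}(v_{lm},w_{lm})$.*

*(ii) The pair $(v_{ik}(U),w_{ik}(U))$ has distribution function $B_{ik}$.*

The PVC turns property (ii) into a rule for choosing the pair-copulas when the true copula is arbitrary.

**Definition 2.2 (Partial vine copula – Spanhel and Kurz [4]).**
Let $U\sim C\in\mathcal C_d$. Proceeding tree by tree, let $B^{\rm PVC}_{ik}$ be the distribution function of $(v_{ik}(U),w_{ik}(U))$, where $v_{ik}$ and $w_{ik}$ are computed from the pair-copulas already chosen. The resulting SVC is the partial vine copula $C^{\rm PVC}$.

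In particular, the first tree of $C^{\rm PVC}$ is $(C_{12},\dots,C_{d-1,d})$. We call it the *true first tree*.

## 3. Approximations of a periodic copula by simplified vine copulas

For $C,Q\in\mathcal C_d$ and $U\sim C$, the KLD of $Q$ from $C$ is
$$
D_{KL}(C\,\|\,Q):=\mathbb E\Big[\log\frac{c(U)}{q(U)}\Big].
$$
By Gibbs' inequality it lies in $[0,\infty]$ and vanishes only for $Q=C$.

Taking logarithms in (2.1) gives one term for each pair-copula. If the lower trees are those of the PVC, then replacing $B_{ik}^{\rm PVC}$ by $B_{ik}$ adds $D_{KL}(B^{\rm PVC}_{ik}\,\|\,B_{ik})$ to the term $-\mathbb E[\log b_{ik}^{\rm PVC}(v_{ik},w_{ik})]$, whenever that term is finite. This is the tree-by-tree optimality of [4, Theorem 5.1]. The following theorem concerns minimization over all trees together.

**Theorem 3.1 (Global KLD minimization – Spanhel and Kurz [4, Theorem 5.2]).**
*Let $d\ge3$ and consider the minimization of $D_{KL}(C\,\|\,Q)$ over $Q\in\mathcal C_d^{\rm SVC}$.*

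*(i) If $C\in\mathcal C_d^{\rm SVC}$, then $C^{\rm PVC}$ is the unique minimizer.*

*(ii) There is a $C\in\mathcal C_d\setminus\mathcal C_d^{\rm SVC}$ for which $C^{\rm PVC}$ is not a minimizer.*

*(iii) This $C$ can be chosen so that no SVC with the true first tree is a minimizer, whatever its pair-copulas in the trees $2,\dots,d-1$.*

The substance lies in (ii) and (iii), and both follow from one example.

**Example 3.1 (A periodic copula and a competing SVC).**
Let $f$ be a measurable function on $\mathbb R$ with period one, $\int_0^1f=1$ and $0<m\le f\le M<\infty$. Assume that $f$ is not almost everywhere constant, so that
$$
\kappa:=\int_0^1f(t)\log f(t)\,dt>0
$$
by Gibbs' inequality. For an integer $n\ge3$, let the true copula $C\in\mathcal C_d$ have the density
$$
c(u):=f(nu_1+u_2+u_3).
$$
Put $g(x):=\min\{x,\,1-x,\,1/n\}$. Let $Q^\star$ be the SVC with
$$
b_{12}(x,y):=1+\big(y-\tfrac12\big)g'(x),\qquad 
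b_{13}(x,z):=f\big(nx+z+\tfrac12\big),
$$
and with all other pair-copulas equal to $C^\perp$.

**Lemma 3.1 (The KLD in Example 3.1).**
*In Example 3.1, $C\in\mathcal C_d$ and $Q^\star\in\mathcal C_d^{\rm SVC}$ are well defined, and all bivariate margins of $C$ equal $C^\perp$. Moreover,*
$$
D_{KL}(C\,\|\,Q^\star)\le\frac2n\log\frac{2M}{m},\tag{3.1}
$$
*whereas every $Q\in\mathcal C_d^{\rm SVC}$ with the true first tree satisfies*
$$
D_{KL}(C\,\|\,Q)\ge\kappa.\tag{3.2}
$$

The first bound tends to zero as $n$ grows and the second does not depend on $n$. For instance, let $f$ equal $3/2$ on $[0,1/2)$ and $1/2$ on $[1/2,1)$, and let $n=30$. Then the bound in (3.1) is $(\log6)/15<0.12$, while $\kappa=\frac34\log3-\log2>0.13$.

The example works because $u_2$ enters $c$ only through a shift of $u_1$ by $u_2/n$. An SVC with the true first tree makes the second variable independent of the pair formed by the first and third, so it cannot reproduce this shift. But the first tree also determines the point at which the second tree is evaluated. Since the shift is at most $1/n$, the first tree can supply it while departing from the truth only in two strips of width $1/n$.

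Varying $f$ shows that the loss from using the PVC has no upper bound.

**Corollary 3.1 (Size of the gap).**
*For all $d\ge3$ and $K,\varepsilon>0$ there is a $C\in\mathcal C_d$ with $C^{\rm PVC}=C^\perp$ such that every SVC with the true first tree has KLD greater than $K$, while some SVC has KLD less than $\varepsilon$.*

Spanhel and Kurz [4, Section 5] observe for $d=3$ that, if the second tree of the PVC is the independence copula, changing the first tree alone cannot lower the KLD. Corollary 3.1 shows that such a PVC can still be far from optimal once both trees may change.

The argument applies equally to regular vines. There, too, the product of the pair-copula densities is a copula density whose conditional copula at each edge is the pair-copula assigned to that edge (Bedford and Cooke [9, 10]). Label the variables so that some edge of the second tree joins $1$ and $3$ given $2$. The cited fact then supplies the two things we take from Lemma 2.1, namely part (ii) and the margin of the variables $1,2,3$. The proofs are otherwise unchanged.

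## 4. Conclusion

We proved the theorem of Spanhel and Kurz on global KLD minimization from one identity between densities and the inequality $\log t\le t-1$. The proof needs no derivative of the KLD and no reduction to three dimensions, and it shows that the cost of keeping the true first tree can be arbitrarily large.

The original calculation retains its own interest, since it exhibits a local improvement within a simple parametric family. Our example oscillates by design and does not indicate how large the gap is for the copulas met in applications.

## Appendix

### A.1. Proof of Lemma 2.1

Write $S:=i+1:k-1$ and let empty products equal one. By the recursion, $v_{ik}$ depends only on $(u_i,u_S)$ and $w_{ik}$ only on $(u_S,u_k)$. Sorting the factors of $q_{i:k}$ gives
$$
q_{i:k}=q_S\cdot\frac{q_{i:k-1}}{q_S}\cdot\frac{q_{i+1:k}}{q_S}\cdot b_{ik}(v_{ik},w_{ik}).\tag{A.1}
$$
We claim that, for fixed $u_S$, the maps $u_i\mapsto v_{ik}$ and $u_k\mapsto w_{ik}$ are distribution functions on $[0,1]$ whose densities are the two fractions in (A.1). This is clear in the first tree. If it holds for $(i,k)$, substitution in (A.1) yields
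$$
\int_0^{u_i}q_{i:k}\,dt_i=q_{i+1:k}\,\partial_2B_{ik}(v_{ik},w_{ik}),\qquad
\int_0^{u_k}q_{i:k}\,dt_k=q_{i:k-1}\,\partial_1B_{ik}(v_{ik},w_{ik}).\tag{A.2}
$$
The last factors equal one at $u_i=1$ and $u_k=1$, respectively. They are $v_{i,k+1}$ and $w_{i-1,k}$ whenever these are defined, so the claim passes to the next tree.

With upper limits one, (A.2) says that integrating out an end variable of $q_{i:k}$ leaves $q_{i+1:k}$ or $q_{i:k-1}$. Starting from $q=q_{1:d}$, this proves (i). By (A.1) and the claim, the conditional density of $(v_{ik}(U),w_{ik}(U))$ given $U_S$ is $b_{ik}$, which proves (ii). ∎

### A.2. Proof of Theorem 3.1

(i) Let $C$ be an SVC with pair-copulas $B_{ik}$. If $C$ and $C^{\rm PVC}$ have the same pair-copulas below tree $j$, they have the same arguments $v_{ik},w_{ik}$ in tree $j$. Lemma 2.1(ii) then gives $B^{\rm PVC}_{ik}=B_{ik}$ in that tree. By induction $C^{\rm PVC}=C$, which is the unique minimizer by Gibbs' inequality.

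(ii) and (iii). In Example 3.1 take $n>(2/\kappa)\log(2M/m)$. By Lemma 3.1,
$$
D_{KL}(C\,\|\,Q^\star)<\kappa\le D_{KL}(C\,\|\,Q)
$$
for every SVC $Q$ with the true first tree, including $Q=C^{\rm PVC}$. Hence no such $Q$ is a minimizer. By (i), this also shows that $C\notin\mathcal C_d^{\rm SVC}$. ∎

### A.3. Proof of Lemma 3.1

By periodicity, integrating $c$ over any one of $u_1,u_2,u_3$ gives one. Thus $c$ is a positive copula density and all its bivariate margins equal $C^\perp$. For the same reason $b_{13}$ is a positive copula density. So is $b_{12}$, because $g(0)=g(1)=0$, $\int_0^1(y-\frac12)\,dy=0$, and $|g'|\le1$ gives $b_{12}\ge\frac12$. (At the kinks of $g$ we set $g'=0$.)

*Proof of (3.1).* For $Q^\star$ we have $v_{13}=u_1+(u_2-\frac12)g(u_1)$ and $w_{13}=u_3$. Independence pair-copulas contribute the factor one to (2.1), so
$$
q^\star(u)=\Big[1+\big(u_2-\tfrac12\big)g'(u_1)\Big]\,
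f\Big(nu_1+n\,g(u_1)\big(u_2-\tfrac12\big)+u_3+\tfrac12\Big).
$$
If $1/n<u_1<1-1/n$, then $g'(u_1)=0$ and $n\,g(u_1)=1$, and therefore
$$
q^\star(u)=f(nu_1+u_2+u_3)=c(u).
$$
The rest of the cube has probability $2/n$ under $C$, and there $c/q^\star\le2M/m$. This proves (3.1).

*Proof of (3.2).* Now let $Q$ be any SVC with the true first tree, so that $B_{12}=B_{23}=C^\perp$. By Lemma 2.1(i), $q_{1:3}(u_{1:3})=b(u_1,u_3)$ for some bivariate copula density $b$. Let $U\sim C$. Since $c$ depends only on $u_{1:3}$,
$$
\mathbb E[q(U)]=\int_{[0,1]^d}c\,q\,du=\int_{[0,1]^3}f(nu_1+u_2+u_3)\,b(u_1,u_3)\,du_{1:3}=1,
$$
where the last step integrates over $u_2$ first. Integrating over $u_2$ first also gives $\mathbb E[\log c(U)]=\int c\log c\,du=\kappa$. From $\log t\le t-1$ we conclude that
$$
D_{KL}(C\,\|\,Q)\ge\mathbb E\big[\log c(U)+1-q(U)\big]=\kappa.\qquad∎
$$

### A.4. Proof of Corollary 3.1

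In Example 3.1, suppose that all pair-copulas of the PVC below some tree equal $C^\perp$. In that tree $(v_{ik},w_{ik})=(u_i,u_k)$, so $B^{\rm PVC}_{ik}=C_{ik}=C^\perp$. By induction $C^{\rm PVC}=C^\perp$.

For $L\ge2$, let $f$ equal $(L+1)/2$ on $[0,1/L)$ and $1/2$ on $[1/L,1)$. Then $\int_0^1f=1$ and
$$
\kappa=\frac{L+1}{2L}\log\frac{L+1}2-\frac{L-1}{2L}\log2\ \ge\ \frac12\log\frac L4 .
$$
Choose $L$ so that $\kappa>K$, and then $n$ so that the bound in (3.1) is less than $\varepsilon$. Lemma 3.1 gives both assertions about the KLD. ∎
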